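# Entanglement and Feedback Attain the Hamming and Sphere-Packing Bounds for Repeated Binary Randomized Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-bit qubit protocols recently proposed for privacy-preserving hypothesis testing measure half of an entangled pair and pass the outcome through binary randomized response. We determine the limit of this architecture for point-mass hypotheses when one sender issues all reports and the server may return noiseless classical feedback. Equivalently, we study the binary symmetric channel with shared entanglement and feedback. Without entanglement, no positive rate survives an adversary who flips more than one third of the bits. We prove that with entanglement the Hamming bound is asymptotically attained, with zero error, for every error fraction below one half and at an arbitrarily small entanglement rate. Consequently, the optimal error exponent equals the sphere-packing exponent at every noise level and every rate below capacity. For any fixed number $v\ge3$ of hypotheses, this exponent exceeds the best classical feedback exponent by a factor between $9/8$ and $3/2$. Any smaller exponent is then achievable with a number of entangled pairs that does not grow with the number of reports. The main tool is an exact state-exclusion measurement that can be repeated on a single copy of a state.

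## I. Introduction

Randomized response protects a sensitive bit by flipping it with a fixed probability [1]. It is the basic mechanism of local differential privacy [2]. Quantum mechanisms can outperform classical ones in locally private hypothesis testing [3,4], and Jung, Nam, and Lee [5] showed that an advantage remains under entanglement-assisted classical communication (EACC). In their qubit protocols, each report is the outcome of a projective measurement followed by a random flip.

When each hypothesis is a point mass, such a protocol is an entanglement-assisted code for the binary symmetric channel. Its error exponent is limited by the overlap between the states assigned to different hypotheses. We ask how much of this loss can be removed if the random flips are kept and everything around them is optimized. In particular, we allow the server to send feedback and the sender to keep a record between reports.

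The classical version of this question goes back to Berlekamp [6]. Feedback leaves a gap, because a binary question cannot split three equally plausible candidates evenly. An adversary who flips one third of the bits therefore defeats any long code with three or more messages. Under random flips, three hypotheses have a strictly smaller error exponent than two [6–8].

We show that entanglement closes this gap. With entanglement and feedback, a single sender can correct every error fraction $\tau<1/2$ at all rates below the Hamming bound. This determines the optimal error exponent at every rate below capacity. Both resources are needed, as the supremum of the error fractions correctable at positive rate shows:

| | No entanglement | Entanglement |
|---|---|---|
| No feedback | $1/4$ (Plotkin bound) | $1/4$ (Appendix C) |
| Feedback | $1/3$ [6,7] | $1/2$ (Theorem 2) |

Entanglement is known to improve zero-error communication over specially constructed classical channels [9,10], and to help over channels whose state is known causally to the sender [11]. Zero-error communication with quantum feedback is studied in [12], and entanglement-assisted random-coding exponents of quantum channels in [13]. The closest coding result is due to Matthews [14], who showed that general non-signaling correlations attain the converse of Polyanskiy, Poor, and Verdú. Such correlations need not be realizable in quantum theory. To our knowledge, it was not known that entanglement improves either of Berlekamp's limits.

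Our construction uses state exclusion, in which a measurement rules out one of several nonorthogonal states with certainty [15–18]. We show that exclusion can be repeated on one copy while the set of states to be excluded grows adaptively. This lets the server treat one of three candidates as if it transmitted a real number in $[-1,1]$, so that the three candidates can be balanced.

Sec. II reviews the relevant earlier results, and Sec. III defines the model. Sec. IV states the main results, which are proved in Sec. V. Sec. VI concludes.

## II. Hypothesis-Testing Framework and Preliminaries

### A. Notation

We write $[m]=\{1,\dots,m\}$ and represent bits by $\pm1$. Logarithms are natural. The symbols $H(w)$, $H_2(\tau)$, and $D(\tau\|p)$ denote Shannon entropy, binary entropy, and binary relative entropy. We set $\mathrm{Vol}(n,t)=\sum_{j\le t}\binom nj$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. An ebit is a maximally entangled qubit pair.

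### B. Point-Mass Testing Through Randomized Response

We consider the symmetric testing problem of [3–5] with smoothing parameter $\eta=1$. The private datum equals an unknown $h\in[v]$, which the server must identify. Each report is flipped independently with probability $p\in(0,1/2)$. We write
$$
p=\frac1{1+e^\epsilon},\qquad \mu=1-2p=\tanh\frac\epsilon2 .
$$

Any binary measurement followed by this flip has POVM elements between $pI$ and $(1-p)I$. Each report thus satisfies $\epsilon$-measurement local differential privacy [5, Prop. 1], whichever measurement the device performs. The analysis in [5] trusts the measurement and can certify a smaller privacy parameter for the same $p$. All comparisons below are made at equal $p$.

At this flip probability, the permutation-ensemble protocol of [5, Thm. 7] has error exponent
$$
-\log\Big[\bar c+(1-\bar c)\sqrt{1-\mu^2}\Big],\qquad \bar c=\frac{v-2}{2(v-1)}. \tag{1}
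$$

### C. Classical Limits with Feedback

The following results serve only as benchmarks. The rate of a code with $n$ bits and $v$ messages is $n^{-1}\log v$.

**Theorem 1** ([6–8]). *Consider classical binary codes with noiseless feedback.*

*(a) Let $\tau_0=(3-\sqrt5)/4$. The largest asymptotic rate at which a fraction $\tau$ of adversarial errors can be corrected is*
$$
\begin{cases}
\log2-H_2(\tau), & 0\le\tau\le\tau_0,\\
(1-3\tau)\log\frac{1+\sqrt5}2, & \tau_0\le\tau\le1/3,\\
0, & \tau\ge1/3.
\end{cases}
$$

*(b) For fixed $v\ge3$, the optimal error exponent under independent flips is*
$$
S^{\mathrm C}=-\log\big[p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}\big]=\log\frac{\cosh(\epsilon/2)}{\cosh(\epsilon/6)}.
$$

Shared randomness changes neither value, since one can fix its best realization.

## III. Randomized Response Based on EACC with Feedback

**Definition 1** (Feedback EACC protocol). In an $(n,v)$ protocol, a sender holds $h\in[v]$ and shares with the server a finite-dimensional state independent of $h$. Each step $i\in[n]$ proceeds as follows.

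1. The server may measure its system and send a noiseless classical message.
2. The sender may measure its own system, using $h$ and its record so far, and emits $c_i\in\{\pm1\}$.
3. The server receives $y_i=c_ie_i$, where $e_i=-1$ marks a flip.

After a final measurement, the server outputs $\hat h\in[v]$.

A protocol *corrects $t$ errors* if $\hat h=h$ with probability one for every $h$ and every pattern $e$ with at most $t$ flips. This covers an adaptive adversary who sees $h$ and all measurement outcomes. Indeed, any run that is possible against such an adversary is possible for some fixed pattern.

For independent flips and uniform $h$, let $P_e^*(n,v)$ be the infimum of the error probability over all $(n,v)$ protocols.

**Remark 1.** This model has two resources that are absent from [5]: feedback, and a sender who uses one measurement outcome in several reports. A user who issues $B$ reports spends a privacy budget of up to $B\epsilon$. Our results therefore give the optimal performance per randomized bit. They do not change the privacy–utility tradeoff of [5], in which each user reports once.

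## IV. Summary of Main Results

Our first result concerns adversarial errors.

**Theorem 2.** *Fix $\tau\in(0,1/2)$ and $\zeta>0$. For all sufficiently large $n$ and every $v\ge2$ with*
$$
\log v\le n\,[\log2-H_2(\tau)-\zeta],
$$
*there is an $(n,v)$ feedback EACC protocol that corrects $\lfloor\tau n\rfloor$ errors and uses at most $\zeta n$ ebits. Conversely, every $(n,v)$ feedback EACC protocol that corrects $t$ errors satisfies $v\,\mathrm{Vol}(n,t)\le2^n$.*

The optimal rate is thus $\log2-H_2(\tau)$. It strictly exceeds the classical rate for every $\tau\in(\tau_0,1/2)$. The same protocols are optimal under independent flips.

**Theorem 3.** *Fix $p\in(0,1/2)$ and $0\le R<\log2-H_2(p)$. Let $\tau_R\in(p,1/2]$ solve $H_2(\tau_R)=\log2-R$. If $v_n\ge2$ and $n^{-1}\log v_n\to R$, then*
$$
\lim_{n\to\infty}-\frac1n\log P_e^*(n,v_n)=D(\tau_R\|p).
$$

The right-hand side is the sphere-packing exponent of the binary symmetric channel. For a fixed alphabet, a bounded amount of entanglement suffices to come within any given distance of it.

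**Theorem 4.** *For fixed $v\ge3$ and $\epsilon>0$, the optimal exponent of feedback EACC protocols is*
$$
S^{\mathrm{EACC}}=-\log\sqrt{1-\mu^2}=\log\cosh\frac\epsilon2,
\qquad\text{and}\qquad
\frac98<\frac{S^{\mathrm{EACC}}}{S^{\mathrm C}}<\frac32 .
$$
*The ratio tends to $9/8$ as $\epsilon\to0$ and to $3/2$ as $\epsilon\to\infty$. Every exponent below $S^{\mathrm{EACC}}$ is achieved by protocols whose numbers of ebits and feedback rounds are bounded independently of $n$.*

The optimal exponent is Eq. (1) with the overlap $\bar c$ replaced by zero. Its ratio to Eq. (1) tends to $2(v-1)/v$ as $\epsilon\to0$ and is unbounded as $\epsilon\to\infty$.

## V. Protocol Constructions and Analysis

We work with a slightly more general interface. In a *soft protocol of range $A$*, the server receives a number $u_i\in[-A,A]$ in place of $y_i$. This number may depend arbitrarily on $h$ and on all classical data produced so far, including $c_i$. All our achievability results follow from one statement.

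**Proposition 1.** *For all $A,\zeta>0$ there is a constant $K$ with the following property. For every $n$ and every $v\ge2$, there is a soft $(n,v)$ protocol of range $A$, using at most $\zeta n$ ebits, that outputs $\hat h=h$ in every possible run with*
$$
\sum_{i=1}^n\big(u_ic_i-\log\cosh u_i\big)>\log v+\zeta n+K. \tag{2}
$$

Sec. V A constructs the repeated exclusion measurement, and Sec. V B uses it to balance three candidates. Sec. V C proves Proposition 1, and Sec. V D derives the theorems.

### A. Repeated Exclusion on a Single Copy

We need three bases whose small coordinate subspaces are nearly orthogonal. Estimates of this kind for random bases are known [19], and Appendix A gives a short proof.

**Lemma 1.** *For every $\kappa\in(0,1)$ there are $\alpha\in(0,1/2)$ and $d_0$ with the following property. For each $d\ge d_0$, the space $\mathbb C^d$ has three orthonormal bases $\{\phi_{k,r}\}_{r\in[d]}$, $k\in[3]$, such that the Gram matrix $G$ of $\{\phi_{k,r}:k\in[3],\,r\in\mathcal B\}$ satisfies $\|G-I\|\le\kappa$ whenever $|\mathcal B|\le\alpha d$.*

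We call $k$ the *class* and $r$ the *label* of $\phi_{k,r}$.

**Lemma 2** (Repeated exclusion). *Fix $N\ge1$, and take the bases of Lemma 1 with $\kappa=13^{-N}$. Suppose the server holds one copy of an unknown vector $\phi_{k,r}$ and is shown sets*
$$
\mathcal B_1\subseteq\dots\subseteq\mathcal B_N\subseteq[d],\qquad|\mathcal B_N|\le\alpha d,
$$
*one at a time. The sets may depend on $(k,r)$ and on the server's earlier outputs. After seeing $\mathcal B_j$, the server can output a class $k_j$ such that, with certainty,*
$$
k_j=k\quad\Longrightarrow\quad r\notin\mathcal B_j .
$$

*Proof.* Put $\mathcal B_0=\emptyset$ and $\kappa_j=13^{j-1-N}$. Before round $j$, the server has a set of *live* pairs $(k,r)$ and a vector $\psi_{k,r}$ for each, both determined by the history. We maintain two properties.

- (a) If the history is possible for the initial state $\phi_{k,r}$, then $(k,r)$ is live and the current state is proportional to $\psi_{k,r}$.
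- (b) For every $\mathcal B\supseteq\mathcal B_{j-1}$ with $|\mathcal B|\le\alpha d$, the Gram matrix of the live vectors with labels in $\mathcal B$ is within $\kappa_j$ of the identity.

For $j=1$, all pairs are live and $\psi_{k,r}=\phi_{k,r}$. Note that $\kappa_j<1/2$ for all $j\le N$.

*The measurement.* We split a Gram matrix as in the exclusion criterion of [18]. Let the columns of $V$ be the live vectors with labels in $\mathcal B_j$. Write $G=V^\dagger V$ as a $3\times3$ block matrix indexed by classes. For $m\in[3]$, form $G^{(m)}$ by setting block row and block column $m$ to zero and halving the other two diagonal blocks. Then $\sum_mG^{(m)}=G$.

Let $P$ and $Z$ be the sum and the difference of the coordinate projections onto the two classes other than $m$. We have
$$
G^{(m)}=\tfrac34PGP-\tfrac14ZGZ .
$$
Hence $G^{(m)}-P/2$ is supported on the range of $P$ and has norm at most $\kappa_j$. In particular, $G^{(m)}\ge0$. Since $VG^{-1}V^\dagger$ is a projection, the operators
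$$
M_m=VG^{-1}G^{(m)}G^{-1}V^\dagger+\tfrac13\big(I-VG^{-1}V^\dagger\big),\qquad m\in[3],
$$
form a POVM. If $V$ has no columns, this means $M_m=I/3$.

The server measures with Kraus operators $M_m^{1/2}$ and outputs the result. Because $V^\dagger M_mV=G^{(m)}$, outcome $m$ is impossible for a live vector of class $m$ with label in $\mathcal B_j$. Together with (a), this is the required guarantee.

*The update.* After outcome $m$, discard the pairs $(m,r)$ with $r\in\mathcal B_j$. Replace each remaining vector $\psi_{k,r}$ by $\sqrt2\,M_m^{1/2}\psi_{k,r}$ if $r\in\mathcal B_j$, and by $\sqrt3\,M_m^{1/2}\psi_{k,r}$ otherwise. This preserves (a).

To check (b), fix $\mathcal B\supseteq\mathcal B_j$ with $|\mathcal B|\le\alpha d$. Let the columns of $V'$ be the old live vectors with labels in $\mathcal B\setminus\mathcal B_j$, and let $\Gamma$ be the Gram matrix of $[V\ V']$. Put
$$
F=G^{(m)}-G/3,\qquad J=G^{-1}V^\dagger V' .
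$$
Then
$$
[V\ V']^\dagger M_m[V\ V']=\frac\Gamma3+\begin{pmatrix}F&FJ\\J^\dagger F&J^\dagger FJ\end{pmatrix}. \tag{3}
$$
The induction hypothesis gives
$$
\|\Gamma-I\|\le\kappa_j,\qquad\|F-(P/2-I/3)\|\le\tfrac43\kappa_j,\qquad\|F\|\le1,\qquad\|J\|\le2\kappa_j\le1 .
$$

Compare Eq. (3) with $\mathrm{diag}(P/2,\,I/3)$. The first term contributes an error of at most $\kappa_j/3$. The block-diagonal and off-diagonal parts of the second term contribute at most $2\kappa_j$ each. The total is at most $13\kappa_j/3$.

Discarding vectors does not increase this error, and rescaling multiplies it by at most $3$. The new Gram matrix is therefore within $13\kappa_j=\kappa_{j+1}$ of the identity. ∎

Property (b) holds along every history. The server's procedure is thus well defined whatever state it actually holds.

### B. Balancing Three Candidates

In the next procedure, two classes send opposite constant words. The third sends a random word whose bias cancels their weighted difference. Exclusion certifies that this random word did not correlate unusually well with what the server received.

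**Lemma 3.** *For all $A,\zeta>0$ there is an integer $B\ge4/\zeta$ with the following property. Let $a_1,a_2,a_3>0$ have sum at most one, with each at most the sum of the other two. There is a $B$-step soft procedure of range $A$, using at most $\zeta B$ ebits, after which the server holds credits $g_1,g_2,g_3\in[-AB,AB]$ such that:*

*(i) $\sum_ka_kg_k\le\zeta B/2$, whatever the sender does;*

*(ii) if the sender follows the instructions for class $k$, then $g_k\ge\sum_{i=1}^Bu_ic_i$ with certainty.*

*Proof.* Choose an integer $N\ge6A/\zeta$, and let $\alpha,d_0$ be given by Lemma 1 with $\kappa=13^{-N}$. Choose a power of two $L$ such that
$$
L\ge\max\{4N^3/\alpha,\ 4/\zeta,\ d_0\},\qquad2\log_2L\le\zeta L .
$$
Set $B=NL$ and $d=L^{2N}$. Identify labels with tuples $r=(r_1,\dots,r_N)$, where $r_j\in\mathbb F_L^2$.

The parties share a maximally entangled state of local dimension $d$, which consists of $2N\log_2L\le\zeta B$ ebits. A sender of class $k$ measures in the complex conjugate of the basis $\{\phi_{k,r}\}_r$. It learns $r$, and the server's system is left in the state $\phi_{k,r}$.

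*One round.* There are $N$ rounds, each with $L$ steps indexed by $i\in\mathbb F_L$. Round $j$ will define a set $S_j\subseteq\mathbb F_L^2$. At the start of round $j$, the server applies Lemma 2 to
$$
\mathcal B_j=\{r:\ r_{j'}\in S_{j'}\text{ for some }j'<j\}
$$
and announces the class $m=k_j$. Let $m'<m''$ be the other classes, and put
$$
b=\frac{a_{m''}-a_{m'}}{a_m}\in[-1,1].
$$
Fix a set $\mathcal F\subseteq\mathbb F_L$ of size $\lfloor L(1+b)/2\rfloor$. For $z=(z_0,z_1)\in\mathbb F_L^2$, define $\chi_i(z)=1$ if $z_0+z_1i\in\mathcal F$, and $\chi_i(z)=-1$ otherwise.

In step $i$, class $m'$ sends $+1$, class $m''$ sends $-1$, and class $m$ sends $\chi_i(r_j)$. With $U=\sum_iu_i$ taken over this round, the server sets
$$
S_j=\Big\{z:\ \sum_iu_i\chi_i(z)>bU+\frac{AL}N\Big\}.
$$

*Size of the sets.* Fix the received numbers $(u_i)$. For uniform $z$, the signs $\chi_i(z)$ are pairwise independent, as in two-point sampling [20]. Their common mean is within $2/L$ of $b$. Thus $\sum_iu_i\chi_i(z)$ has mean at most $bU+2A$ and variance at most $A^2L$.

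Since $L\ge4N$, membership in $S_j$ requires a deviation of at least $AL/(2N)$. Chebyshev's inequality gives $|S_j|/L^2\le4N^2/L$. This bound holds for every $(u_i)$, so $|\mathcal B_j|\le4N^3d/L\le\alpha d$ in every run, as Lemma 2 requires.

*Credits.* After all $N$ rounds, the server assigns credits for each round $j$. Classes $m'$ and $m''$ receive $U$ and $-U$. Class $m$ receives $AL$ if $j$ is the last round in which $m$ was announced, and $\min\{AL,\ bU+AL/N\}$ otherwise. Let $g_k$ be the total credit of class $k$.

We have $a_{m'}U-a_{m''}U+a_mbU=0$. The weighted credit of a round is therefore at most $2a_mAL$ if it is the last round of $m$, and at most $AL/N$ otherwise. Hence
$$
\sum_ka_kg_k\le2AL+AL=\frac{3AB}N\le\frac{\zeta B}2,
$$
which proves (i).

For (ii), let the sender have class $k$. Its credit equals $\sum_iu_ic_i$ in each round where $k$ is not announced. In the last round where $k$ is announced, the credit $AL$ is trivially an upper bound. In any other round $j$ with $k_j=k$, some later round $j'$ also has $k_{j'}=k$. Lemma 2 then gives $r\notin\mathcal B_{j'}$, so $r_j\notin S_j$. The credit for round $j$ is thus an upper bound as well. ∎

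### C. From Three Candidates to Arbitrary Alphabets

The server keeps a score $\ell_x$ for every $x\in[v]$. For $T>0$, define
$$
\Psi(\ell)=\max_{w\in\mathcal W}\Big[\langle w,\ell\rangle+H(w)-\frac T2\|w\|^2\Big],\qquad
\mathcal W=\Big\{w\in[0,\tfrac12]^v:\sum_xw_x=1\Big\}.
$$
The entropy term plays the role of Berlekamp's volume [6]. The cap $1/2$ makes $\Psi$ control the two largest scores, and the quadratic term makes large weights change slowly. Capped exponential weights are familiar from online learning [21], and a related approachability method for active testing appears in [22].

Directly from the definition,
$$
\Psi(0)\le\log v,\qquad\Psi(\ell)\ge\frac{\ell_x+\ell_{x'}}2-\frac T4\quad(x\ne x'). \tag{4}
$$

**Lemma 4.** *The maximizer $w$ defining $\Psi(\ell)$ is unique and strictly positive. Let $\mathcal H\subseteq[v]$ and $a_0=\sum_{x\notin\mathcal H}w_x$. For all $g\in\mathbb R^v$ and $\Delta\in\mathbb R$,*
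$$
\Psi(\ell+g)-\Psi(\ell)\le a_0\Delta+\sum_{x\in\mathcal H}w_xg_x+\sum_{x\in\mathcal H}\frac{(g_x-\Delta)^2}{2T}+\sum_{x\notin\mathcal H}w_x\big(e^{g_x-\Delta}-1\big). \tag{5}
$$

The proof is given in Appendix B.

*Proof of Proposition 1.* Take $B$ from Lemma 3, and set
$$
\theta=2^{-B}e^{-2AB},\qquad T=2A^2B^2/\theta,\qquad K=T/4+B .
$$
The protocol starts from $\ell=0$ and runs $\lfloor n/B\rfloor$ blocks of $B$ steps. Each block adds a vector $g\in[-AB,AB]^v$ to $\ell$. We will ensure that
$$
g_h\ge\sum_iu_ic_i,\qquad\Psi(\ell+g)-\Psi(\ell)\le\sum_i\log\cosh u_i+\zeta B, \tag{6}
$$
where $h$ is the true value and the sums run over the block.

*Classes.* At the start of a block, the server computes the maximizer $w$. Call $x$ *heavy* if $w_x>\theta$ and *light* otherwise. Let $\mathcal H$ be the set of heavy values, so that $|\mathcal H|\le1/\theta$, and let $a_0$ be the total light weight.

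Partition $\mathcal H$ into three possibly empty classes with weights
$$
\tfrac12\ge a_1\ge a_2\ge a_3 .
$$
To do so, start from singletons and merge the two lightest classes while at least four remain. Each merged class has weight at most $1/2$. The server announces the classes and all the instructions below.

*Heavy values.* There are two cases. Each also fixes a bias $b_0\in[-1,1]$ for the light values.

- **Case 1: $a_1\ge a_2+a_3$.** Class 1 sends $+1$ throughout the block, and its members receive $g_x=\sum_iu_i$. The other heavy values send $-1$ and receive $g_x=-\sum_iu_i$. Since $2a_1\le1$, we have $0\le a_1-a_2-a_3\le a_0$. Choose $b_0$ with $a_0b_0+a_1-a_2-a_3=0$.
- **Case 2: $a_1<a_2+a_3$.** The three weights are positive and satisfy the hypothesis of Lemma 3. Run that procedure, and give each heavy value the credit of its class. Set $b_0=0$.

*Light values.* Let $Q$ be the product distribution on $\{\pm1\}^B$ whose coordinates have mean $b_0$. Assign the light values one at a time to words $c\in\{\pm1\}^B$, always choosing a word whose total assigned weight is still below $a_0Q(c)$. Such a word exists while some value is unassigned. At the end, each word carries weight at most $a_0Q(c)+\theta$.

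A light value $x$ sends its word $c(x)$ and receives $g_x=\langle u,c(x)\rangle$. The first inequality of (6) now holds whether $h$ is heavy or light.

*Change of the potential.* Apply Lemma 4 with
$$
\Delta=\log\sum_cQ(c)e^{\langle u,c\rangle}=\sum_i\log(\cosh u_i+b_0\sinh u_i).
$$
Since $|g_x-\Delta|\le2AB$, the third term of (5) is at most $(2AB)^2/(2T\theta)=1$. The fourth is at most
$$
\sum_c\big(a_0Q(c)+\theta\big)e^{\langle u,c\rangle-\Delta}-a_0\le\theta\,2^Be^{2AB}=1 .
$$

In Case 1, the first two terms of (5) equal
$$
\sum_i\Big[a_0\log(\cosh u_i+b_0\sinh u_i)+a_1\log e^{u_i}+(a_2+a_3)\log e^{-u_i}\Big].
$$
By concavity of the logarithm and the choice of $b_0$, this is at most $\sum_i\log\cosh u_i$. In Case 2, Lemma 3(i) bounds the same two terms by $a_0\sum_i\log\cosh u_i+\zeta B/2$. Since $a_0\le1$ and $2\le\zeta B/2$, the second inequality of (6) follows in both cases.

*Decision.* The server outputs a value with the largest score. If $\hat h\ne h$, then $\ell_{\hat h}\ge\ell_h$. With $n'=B\lfloor n/B\rfloor$, Eqs. (4) and (6) give
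$$
\sum_{i\le n'}u_ic_i-\frac T4\le\Psi(\ell)\le\log v+\sum_{i\le n'}\log\cosh u_i+\zeta n .
$$
Fewer than $B$ steps remain, and each contributes at most $\log2$ to the left-hand side of (2). Hence (2) fails whenever $\hat h\ne h$. Each block uses at most $\zeta B$ ebits, which completes the proof. ∎

### D. Optimal Rates and Error Exponents

We first record the converse, which is the usual non-signaling argument [14]. Fix a protocol, and let $\pi(e)$ be its success probability for the flip pattern $e$, averaged over uniform $h$.

If $e$ is uniformly random, each received bit is a fresh uniform bit that the server could have generated itself. Nothing then travels from the sender to the server, so $\hat h$ is independent of $h$. Therefore
$$
\sum_e\pi(e)=2^n/v. \tag{7}
$$
Under independent flips, each pattern with at most $t$ flips has probability at least $p^t(1-p)^{n-t}$. Summing $1-\pi(e)$ over these patterns gives, for every $0\le t\le n$,
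$$
P_e^*(n,v)\ge\big[\mathrm{Vol}(n,t)-2^n/v\big]\,p^t(1-p)^{n-t}. \tag{8}
$$

*Proof of Theorem 2.* The converse follows from (7), because $\pi(e)=1$ on $\mathrm{Vol}(n,t)$ patterns.

For achievability, put $s=\frac12\log\frac{1-\tau}\tau$, so that
$$
s(1-2\tau)-\log\cosh s=\log2-H_2(\tau)=:C_\tau .
$$
Apply Proposition 1 with range $s$, parameter $\zeta/2$, and $u_i=sy_i$. If at most $\tau n$ bits are flipped, the left-hand side of (2) is at least $nC_\tau\ge\log v+\zeta n$. Thus (2) holds once $n>2K/\zeta$. ∎

*Proof of Theorem 3.* Let $\tau\in(p,\tau_R)$. Then $C_\tau>R$, so Theorem 2 gives protocols that correct $\lfloor\tau n\rfloor$ errors for all large $n$. By the Chernoff bound, their error probability is at most $e^{-nD(\tau\|p)}$. Letting $\tau\uparrow\tau_R$ proves achievability.

For the converse with $R>0$, take $t=\lfloor\tau n\rfloor$ with $\tau\in(\tau_R,1/2)$. Then $\binom nt\ge2^{n+1}/v_n$ for large $n$. For $R=0$, take $\tau=1/2$ and $t=\lceil n/2\rceil$, and use
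$$
\mathrm{Vol}(n,t)\ge2^{n-1}+\tfrac12\tbinom nt,\qquad2^n/v_n\le2^{n-1}.
$$
In both cases, Eq. (8) yields
$$
P_e^*(n,v_n)\ge\tfrac12\tbinom ntp^t(1-p)^{n-t}=e^{-nD(\tau\|p)-o(n)} .
$$
This is the claim for $R=0$. For $R>0$, let $\tau\downarrow\tau_R$. ∎

*Proof of Theorem 4.* Theorem 3 with $R=0$ gives $S^{\mathrm{EACC}}=D(\frac12\|p)=\log\cosh(\epsilon/2)$.

Let $f(x)=\log\cosh x$. On $(0,\infty)$, the function $f(x)/x$ is strictly increasing and $f(x)/x^2$ is strictly decreasing. Hence $f(x)/9<f(x/3)<f(x)/3$. Together with Theorem 1(b), this gives the bounds on the ratio. Its limits follow from $f(x)\sim x^2/2$ at zero and $f(x)\sim x$ at infinity.

For the last claim, fix $\tau\in(p,1/2)$ and define $s$ and $C_\tau$ as above. Take the soft protocol of Proposition 1 with range $s$, parameter $\zeta=C_\tau/2$, and a fixed length $n_0>2(\log v+K)/C_\tau$.

Given $n$ reports, repeat each of its bits $m=\lfloor n/n_0\rfloor$ times. Let $u_i$ be $s$ times the average of the received copies of $c_i$. If at most $\tau mn_0$ copies are flipped, then
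$$
\sum_{i\le n_0}(u_ic_i-\log\cosh u_i)\ge n_0\big[s(1-2\tau)-\log\cosh s\big]=n_0C_\tau,
$$
so (2) holds. The error probability is thus at most $e^{-mn_0D(\tau\|p)}$. The protocol uses at most $\zeta n_0$ ebits and $n_0$ feedback rounds, regardless of $n$. Finally, $D(\tau\|p)\to S^{\mathrm{EACC}}$ as $\tau\uparrow1/2$. ∎

**Remark 2.** Achievability extends to every binary-input, output-symmetric channel $W$ with finitely many outputs and positive transition probabilities. For any $\rho>0$, use
$$
u_i=\frac1{2(1+\rho)}\log\frac{W(y_i|{+1})}{W(y_i|{-1})}.
$$
By symmetry, the conditional mean of $(e^{u_ic_i}/\cosh u_i)^{-\rho}$ given the past and $c_i$ is $e^{-E_0(\rho)}$, where
$$
E_0(\rho)=-\log\sum_y\Big[\tfrac12\sum_{c=\pm1}W(y|c)^{1/(1+\rho)}\Big]^{1+\rho}
$$
is Gallager's function [23]. Markov's inequality and Proposition 1 then give the exponent $\sup_{\rho>0}[E_0(\rho)-\rho R]$, which is the sphere-packing exponent of $W$.

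## VI. Conclusion

For one sender whose reports pass through binary randomized response, entanglement and feedback together attain the Hamming bound and the sphere-packing exponent. This removes both the overlap term in the qubit protocols of [5] and the three-candidate obstruction of classical feedback coding.

Our protocols establish limits and are not practical. The bases are chosen probabilistically, and the constants are very large. It remains open how many ebits are needed to correct an error fraction $1/2-\delta$. It is also open whether the exponent of Theorem 4 can be reached at every flip probability when each randomized bit comes from a different user. Our construction does not settle this, since it uses one measurement outcome throughout a block.

## Appendix A: Proof of Lemma 1

Take the columns of three independent Haar-random unitaries $U_1,U_2,U_3$, and let $m=\lfloor\alpha d\rfloor$. It suffices to treat sets $\mathcal B$ of size $m$. The diagonal blocks of $G$ are identities, so $\|G-I\|\le\kappa$ holds if every off-diagonal block has norm at most $\kappa/2$.

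For each $\mathcal B$, choose a $1/4$-net of the unit sphere of $\mathbb C^{\mathcal B}$ with at most $9^{2m}$ points. The norm of block $(k,k')$ is at most twice the maximum of $|\langle U_kx,U_{k'}x'\rangle|$ over net points $x,x'$. For fixed unit vectors and $k\ne k'$,
$$
\Pr\big[|\langle U_kx,U_{k'}x'\rangle|>\kappa/4\big]=(1-\kappa^2/16)^{d-1}.
$$
Since $\binom dm\le e^{dH_2(\alpha)}$, the probability that some block is too large is at most
$$
3\exp\Big(d\,[H_2(\alpha)+4\alpha\log9]-\frac{\kappa^2(d-1)}{16}\Big).
$$
Choose $\alpha$ so that $H_2(\alpha)+4\alpha\log9\le\kappa^2/32$. The bound is then below one for all sufficiently large $d$. ∎

## Appendix B: Proof of Lemma 4

Let $f(w')=\langle w',\ell\rangle+H(w')-\frac T2\|w'\|^2$. Strict concavity gives a unique maximizer $w$ on $\mathcal W$. If some coordinate of $w$ vanished, moving a fraction $t$ toward the uniform distribution would gain order $t\log(1/t)$ and lose only $O(t)$. Hence $w$ is strictly positive.

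Put $\varphi(a,b)=a\log(a/b)-a+b\ge0$. First-order optimality gives $\langle\nabla f(w),w'-w\rangle\le0$ for $w'\in\mathcal W$. Expanding $f$ around $w$ therefore yields
$$
f(w')\le f(w)-\sum_x\varphi(w'_x,w_x)-\frac T2\|w'-w\|^2 .
$$
Write $\langle w',g\rangle=\Delta+\sum_xw'_x(g_x-\Delta)$ and maximize each coordinate separately:
$$
\Psi(\ell+g)-\Psi(\ell)\le\Delta+\sum_x\sup_{a\ge0}\Big[a(g_x-\Delta)-\varphi(a,w_x)-\frac T2(a-w_x)^2\Big].
$$
For $x\in\mathcal H$, dropping $\varphi$ bounds the supremum by $w_x(g_x-\Delta)+(g_x-\Delta)^2/(2T)$. For $x\notin\mathcal H$, dropping the quadratic term bounds it by $w_x(e^{g_x-\Delta}-1)$. Summing gives (5). ∎

## Appendix C: Necessity of Feedback

The Plotkin bound persists under entanglement. This is a consequence of [24], and we include a direct argument.

Without feedback, the sender's measurement produces a word $c$ and leaves the server with a subnormalized state $\rho_{h,c}$. The sum $\sum_c\rho_{h,c}=\sigma$ does not depend on $h$. If the protocol corrects $t$ errors, then $\operatorname{Tr}(\rho_{h,c}\rho_{h',c'})=0$ whenever $h\ne h'$ and $c,c'$ differ in at most $2t$ places.

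The matrix
$$
\Gamma_{hh'}=\frac1{\operatorname{Tr}\sigma^2}\sum_{c,c'}\langle c,c'\rangle\operatorname{Tr}(\rho_{h,c}\rho_{h',c'})
$$
is positive semidefinite, and each entry is an average of values $\langle c,c'\rangle$. Its diagonal entries are at most $n$, and its other entries are less than $n-4t$. Since the sum of all entries is nonnegative,
$$
t<\frac v{v-1}\cdot\frac n4 .
$$
Thus $v$ is bounded for any fixed error fraction above $1/4$.
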